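# Greedy method for one-dimensional spike removal: a sharp noise threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Cheng and Jiang proposed to remove salt&pepper noise from a signal of length $N$ by running their greedy regression method on the TV-L₁ matrix $[\lambda\mathbf T;\mathbf{Id}]$. In this paper, we ask how much noise this method tolerates when it is run until the residual vanishes. We consider a fixed number of long plateaus, randomly placed spikes at least twice as high as the jumps, and $\log N\ll\lambda\ll N/\log N$. We prove that the spike density has a sharp threshold at
$$p^*=\frac{2\log(N/\lambda)}{\lambda\log\log(N/\lambda)}.$$
This tends to zero, whereas TV-L₁ tolerates any fixed density below $1/2$. Below $p^*$ all plateaus survive. Between $p^*$ and $1/5$ at least half of them are lost, and a single step is returned as a constant. We also find the limiting probability of exact support recovery, which comes from the Dickman law. Finally, we show that one extra weight in the selection rule restores any fixed density below $1/2$, for arbitrary spike values, up to $O(\lambda)$ errors per plateau.

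**Keywords:** Greedy method; total variation; sparse noise; sharp threshold

## 1. Introduction

Removing isolated spikes from a signal without damaging its jumps is a basic task in signal processing. One observes $\mathbf d=\mathbf x^*+\mathbf e^*\in\mathbb R^N$, where $\mathbf x^*$ is piecewise constant and $\mathbf e^*$ is sparse. A standard tool is the TV-L₁ model
$$\min_{\mathbf x}\|\mathbf d-\mathbf x\|_1+\lambda\|\mathbf{Tx}\|_1,\tag{1}$$
where $\mathbf T$ is the difference operator. Its minimizers are well understood [2, 3, 4]. Problem (1) is least absolute deviations regression for
$$\mathbf A=\begin{bmatrix}\lambda\mathbf T\\ \mathbf{Id}\end{bmatrix},\qquad \mathbf b=\begin{bmatrix}\mathbf 0\\ \mathbf d\end{bmatrix}.\tag{2}$$
Since $\mathbf b-\mathbf{Ax}^*$ is sparse, paper [1] treats (2) by a greedy method, which removes the row with the largest residual, refits by least squares, and repeats. This application is tested there but not analyzed.

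For general matrices the same iteration appeared earlier as GARD [5]; see also [6]. It is a form of Orthogonal Matching Pursuit (OMP), and it is close to greedy analysis pursuit [9]. OMP has also been used with difference matrices for sparse approximation [10].

The uniform guarantees for these methods say nothing about (2). The condition of [1, Theorem 3.5] fails for every sparsity $s\ge1$, because its left side is at most $1$ and its right side is at least $\sqrt2$. The principal angle and restricted isometry conditions of [5, 7] fail from order two on, because the first column of $\mathbf A$ has only two nonzero entries. Tropp's exact recovery condition [8] depends on the support and can hold here. However, it does not describe what happens after a wrong row has been selected.

In this paper, we follow the iteration beyond its mistakes and determine when it keeps the jumps.

- Without noise, the narrowest box that survives has width about $\lambda\log(4\lambda)$. Theorem 3.6 gives the exact value for a box between two long flanks of equal length.
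- For long plateaus, large random spikes and $\log N\ll\lambda\ll N/\log N$, the density $p^*$ is a sharp threshold (Theorem 3.10). This is the main result.
- In the same setting, with density $c/\lambda$, the probability of exact support recovery tends to $(2e^\gamma)^{-c}\,\Gamma(1+c/2)^{-2}$ per jump (Theorem 3.11).
- For a binary step with a fixed density of flipped samples, and ties broken by index, every choice of $\lambda$ leaves polynomially many errors in expectation (Theorem 3.12).
- Multiplying the difference residuals by any fixed $\kappa>1$ in the selection step makes the method tolerate a positive local density of arbitrary spikes, for large $\lambda$. This density tends to $1/2$ as $\kappa$ grows (Theorem 4.2).

The cause of the failure is a near tie. At a clean jump, the residual of the jump exceeds that of the neighbouring sample only by a factor of about $1+1/(2\lambda)$. Removing one nearby spike can reverse this order, and the method then starts deleting the plateau.

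Section 2 describes the algorithm, and Section 3 analyzes it. Section 4 compares it with TV-L₁ and with the weighted rule. Section 5 contains concluding remarks.

**Notations**

We write $[l,r]=\{l,\dots,r\}$. Row $i$ of $\lambda\mathbf T$ is the *edge* $i$, which joins $i$ and $i+1$. Row $i$ of $\mathbf{Id}$ is the *sample* $i$. A *plateau* is a maximal interval on which $\mathbf x^*$ is constant. The samples in $O=\mathrm{supp}(\mathbf e^*)$ are *spikes*, and the others are *clean*. Euler's constant is $\gamma$, and "with high probability" means with probability tending to one. We put
$$\theta=2\operatorname{arsinh}\frac1{2\lambda},\qquad q=e^{-\theta}.$$
Then $\lambda=\sqrt q/(1-q)$ and $\theta\le1/\lambda$. Also $\theta\lambda=1-O(\lambda^{-2})$ as $\lambda\to\infty$.

## 2. The greedy methodology

We state the method with a weight $\kappa\ge1$. The method of [1] is the case $\kappa=1$. As in [5], we start from the least squares fit. Ties are broken arbitrarily unless a rule is specified.

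> **Algorithm 1** Greedy method for spike removal
>
> **Require:** $\mathbf d$, $\lambda>0$, $\kappa\ge1$
>
> **Initialization:** kept samples $K=[1,N]$, cut edges $E=\emptyset$
>
> **repeat**
>
> 1. Let $\mathbf x$ minimize $\lambda^2\sum_{i\notin E}(x_{i+1}-x_i)^2+\sum_{i\in K}(x_i-d_i)^2$.
> 2. Put $f_i=(x_i-d_i)1_{i\in K}$, $g_i=\lambda(x_{i+1}-x_i)1_{i\notin E}$ and $h=\max\{\|\mathbf f\|_\infty,\kappa\|\mathbf g\|_\infty\}$.
> 3. If $h=0$, return $\hat{\mathbf x}=\mathbf x$.
> 4. Select one row: delete from $K$ a sample with $|f_i|=h$, or add to $E$ an edge with $\kappa|g_i|=h$.

With $g_0=g_N=0$, the normal equations are
$$\lambda(g_i-g_{i-1})=f_i,\qquad 1\le i\le N.\tag{3}$$
The cut edges divide $[1,N]$ into intervals, which we call *pieces*.

**Lemma 2.1.** *When an edge is cut, each of the two new pieces contains at least $\lambda/\kappa$ kept samples. Every piece always contains a kept sample, so $\mathbf x$ is unique. The algorithm terminates, and on each piece $\hat{\mathbf x}$ equals the common value of the kept samples.*

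*Proof.* If edge $j$ is selected, then by (3) the sum of $f_i$ over either new piece has modulus $\lambda|g_j|=\lambda h/\kappa$. Since $|f_i|\le h$, the first claim follows. The sum of $f_i$ over a whole piece is zero, so the only kept sample of a piece is never selected. No row is selected twice, and $h=0$ gives the last claim. $\square$

## 3. Performance analysis

Throughout this section $\kappa=1$. We begin with a definition and three deterministic lemmas. The problem is invariant under reversing the order of the samples and under changing the sign of $\mathbf d$. Hence each statement also has a mirror version.

**Definition 3.1.** For $z_l,\dots,z_r\in\{0,1\}$, put $Y_{l-1}=0$ and
$$Y_i=z_i+\frac{Y_{i-1}}{1+Y_{i-1}/\lambda^2},\qquad \Pi_i=\prod_{j=l}^{i-1}\frac1{1+Y_j/\lambda^2},\qquad D_i=\frac1{1-q}-Y_i .$$
We call $Y_r$ the *admittance* and $D_r$ the *deficit* of the interval at its right end.

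**Remark 3.2.** This is the classical recursion for an electrical ladder; see [12] for such networks. The energy in step 1 is that of the weak string [11] with missing data.

When $z_i=1$, the recursion has the fixed point $1/(1-q)$. Hence $0\le Y_i\le1/(1-q)$, and subtraction gives
$$D_i=(1-z_i)+\frac{q}{1+Y_{i-1}/\lambda^2}\,D_{i-1},\qquad q^2\le\frac{q}{1+Y_{i-1}/\lambda^2}\le q.\tag{4}$$
We also have
$$Y_i-\lambda=\frac1{1+\sqrt q}-D_i.\tag{5}$$

**Lemma 3.3.** *Let real numbers $u_i,g_i$ satisfy $g_i=\lambda(u_{i+1}-u_i)$ for $l\le i<r$ and $\lambda(g_i-g_{i-1})\le z_iu_i$ for $l\le i\le r$. Then*
$$\lambda g_r\le Y_ru_r+\Pi_r\lambda g_{l-1}.\tag{6}$$
*If equality holds in all the hypotheses, then it holds in (6).*

*Proof.* For $r=l$ this is the hypothesis. Assume (6) at $r-1$ and substitute $u_{r-1}=u_r-g_{r-1}/\lambda$. We get
$$\lambda g_{r-1}(1+Y_{r-1}/\lambda^2)\le Y_{r-1}u_r+\Pi_{r-1}\lambda g_{l-1}.$$
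Divide by the bracket and add $\lambda(g_r-g_{r-1})\le z_ru_r$. $\square$

For $B\subseteq[1,N]$, denote
$$X_m(B)=\sum_{t\ge0}q^{2t}\,1\{m-t\in B\ \text{ or }\ m-t<1\}.$$
The next lemma shows that a cut needs a long stretch with almost no missing samples.

**Lemma 3.4.** *Suppose edge $j$ is selected. Let $l$ be the left end of its piece, and let $m\le j<m'$ be the nearest kept samples on its two sides.*

*(a) The edges $m,\dots,m'-1$ have the same residual, and $d_m\ne d_{m'}$.*

*(b) Assume that all kept samples in $[l,m]$ have the value $d_m$, or that $\mathbf d\in\{0,1\}^N$. Let $B$ consist of the samples that are deleted or differ from $d_m$. Then $X_m(B)<1$.*

*Proof.* We may assume $g_j=h$; in the binary case, replace $\mathbf d$ by $\mathbf 1-\mathbf d$ if necessary. By (3), $g_i=h$ for $m\le i<m'$. Since $\|\mathbf g\|_\infty\le h$, we get $f_m\ge0\ge f_{m'}$. Thus $d_m\le x_m<x_{m'}\le d_{m'}$, which proves (a).

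For (b), put $z_i=1_{i\notin B}$ and $u_i=x_i-d_m$. Then $f_i\le z_iu_i$ on $[l,m]$. In the first case this is an equality. In the binary case $d_m=0$, and truncation shows $0\le\mathbf x\le1$, so kept ones have $f_i\le0$.

As $g_{l-1}=0$, Lemma 3.3 gives $\lambda h\le Y_mu_m\le Y_mh$. By (5), $D_m<1$. Finally, (4) and $D_{l-1}\ge1/(1-q^2)$ give $D_m\ge X_m(B)$. $\square$

The following is a local form of the exact recovery condition of [8]. It assumes nothing about the data outside the interval.

**Lemma 3.5.** *Suppose that, at some iteration, no edge inside $[l,r]$ is cut, $l$ and $r$ are kept, and all kept samples in $[l,r]$ have the value $v$. With $z_i=1_{i\in K}$, assume that $r=N$ or*
$$Y_r>\lambda(1+\Pi_r),\tag{7}$$
*and assume the mirror condition at $l$. Then no further row inside $[l,r]$ is ever selected, and $\hat{\mathbf x}=v$ there.*

*Proof.* Consider the first later selection inside $[l,r]$. By Lemma 3.4(a), it is not an edge, so it is a sample $i$. Put $u=\mathbf x-v$; we may assume $u_i=h$.

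By (3), $g_i>0$ or $g_{i-1}<0$, and by symmetry we assume the former. Then (3) shows inductively that $u$ increases and $g$ does not decrease on $[i,r]$. Hence $u_r\ge h$ and $g_r>0$, so $r<N$. The equality case of (6) now gives $\lambda g_r\ge Y_rh-\Pi_r\lambda h>\lambda h$, a contradiction. $\square$

We call such an interval *protected*. The first consequence is the exact resolution of the method.

**Theorem 3.6.** *For $\lambda>0$, let*
$$w(\lambda)=\frac12+\frac{\operatorname{arsinh}(2\lambda)}{2\operatorname{arsinh}(1/(2\lambda))},$$
*so that $w(\lambda)=\lambda\log(4\lambda)+\frac12+o(1)$ as $\lambda\to\infty$.*

*(i) For any $\mathbf d$, every run of more than $w(\lambda)$ equal samples is returned unchanged.*

*(ii) Let $\mathbf d$ consist of fewer than $w(\lambda)$ ones between two runs of zeros of the same length, which exceeds $w(\lambda)$. Then $\hat{\mathbf x}=\mathbf 0$.*

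*Proof.* (i) Let the run be $[l,r]$, of length $w$. The sequence $u_i=\cosh(\theta(i-\frac{l+r}2))$ satisfies the hypotheses of Lemma 3.3 with equality, with $z\equiv1$ and $g_r=-g_{l-1}=\sinh(\theta w/2)$. Hence (7) is equivalent to
$$\sinh(\theta w/2)>\cosh(\theta(w-1)/2).\tag{8}$$
This reads $q^{w-1/2}<\tanh(\theta/4)$, that is, $w>w(\lambda)$. Now apply Lemma 3.5.

(ii) The zero runs are protected. Suppose that nothing is cut yet and the kept ones form an interval $[l,r]$. The matrix of the normal equations has an entrywise positive inverse, so $0<\mathbf x<1$.

On $[l-1,r+1]$, the vector $y=1-\mathbf x$ is a combination of $\cosh\theta i$ and $\sinh\theta i$, and it is strictly convex. So a selected sample must be $l$ or $r$. By Lemma 3.4(a), a selected edge must lie in one of the two gaps between $[l,r]$ and the zero runs. Let the gaps have $G_-$ and $G_+$ edges, and let $Y$ be the admittance of a zero run. By Lemma 3.3, the residual in a gap has modulus $Y/\lambda$ times the value of $\mathbf x$ at the nearest zero. Therefore
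$$x_l=(\lambda/Y+G_-/\lambda)|g_{l-1}|,\qquad x_r=(\lambda/Y+G_+/\lambda)|g_r|.\tag{9}$$

If $G_-=G_+$, then $y$ is symmetric, and the reverse of (8) gives $y_r>|g_r|$. So a sample, say $l$, is deleted. If $l=r$ we are done. Otherwise the deletion lowers $\mathbf x$ everywhere, which raises $y_r$ and lowers both gap residuals. Thus the next selected row is again a sample.

This sample is $r$. If not, then $l+1<r$ and $y_{l+1}\ge y_r$. The form of $y$ then gives $|g_l|\ge|g_r|$. The left gap is now the longer one, so (9) gives $x_{l+1}>x_r$, a contradiction. The gaps are therefore equal again, and by induction all ones are deleted. $\square$

We now add noise.

**Assumption (H).** As $N\to\infty$:

- $\mathbf x^*$ has a fixed number $J\ge1$ of jumps, the largest of height $\Delta$. Each plateau has length at least $\beta N$, for a fixed $\beta>0$.
- Each sample is a spike independently with probability $p=p(N)\le1/5$.
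- $|e_i^*|\ge2\Delta$ on $O$. The spike values are otherwise arbitrary.
- $\lambda/\log N\to\infty$ and $\lambda\log N/N\to0$.

We write $n=N/\lambda$.

**Lemma 3.7.** *Under (H), with high probability the first $|O|$ iterations delete exactly the spikes.*

*Proof.* Extend vectors to $\mathbb Z$ by reflection at both ends. Then $(\mathbf{Id}+\lambda^2\mathbf T^\top\mathbf T)^{-1}$ is convolution with $k_t=\frac{1-q}{1+q}q^{|t|}$. Each entry of $k*1_O$ is an average of independent indicators with weights $O(1/\lambda)$. By Hoeffding's inequality, $\|k*1_O\|_\infty\le1/5+o(1)$ with high probability.

Suppose that only spikes have been selected so far, and that one is still kept. Put $\mathbf u=\mathbf x-\mathbf x^*$ and $M=\max\{\|\mathbf u\|_\infty,\|\mathbf g\|_\infty\}$. By (3),
$$\mathbf x=k*\mathbf x^*+k*(\mathbf u-\mathbf f),$$
where $\mathbf u-\mathbf f$ vanishes off $O$ and is bounded by $M+h$.

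A unit step contributes $q^t/(1+q)\le q^{t-1}/2$ to $|u|$ at the $t$-th sample from it. It contributes $\lambda k_t\le q^{|t|}/2$ to $|g|$ at distance $|t|$. The jumps are at least $\beta N\gg\lambda$ apart, and $\lambda|k_{t+1}-k_t|\le q^{-1/2}k_t$. Hence
$$M\le(1/2+o(1))\Delta+(1/5+o(1))(M+h).$$
If $M\ge h$, this gives $M\le(5/6+o(1))\Delta$. The kept spike then gives $h\ge2\Delta-M>M$, a contradiction. So $M<h$, and the next selected row is a spike. $\square$

**Lemma 3.8.** *Assume (H) and $p\lambda\le\log n$, and put $R=20\log n$. There is a deterministic $\eta\to0$ such that the following holds with high probability. Any $\lceil\lambda\rceil$ consecutive samples contain at most $R$ spikes. Every interval $[l,r]$ of length at least $3\lambda\log\lambda$, with $z_i=1_{i\notin O}$, satisfies $\lambda\Pi_r\le\eta$ and*
$$\sum_{j\in O\cap[l,r]}q^{2(r-j)}\le D_r\le\eta+\sum_{j\in O\cap[l,r]}q^{(2-\eta)(r-j)}.\tag{10}$$

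*Proof.* Split $[1,N]$ into at most $n+1$ blocks of length $\lceil\lambda\rceil$, the last possibly shorter. A block contains $R/2$ or more spikes with probability at most $(2e/10)^{10\log n}\le n^{-6}$. This proves the first claim.

For $i\ge l+\lambda\log\lambda$, the upper bound in (4) gives
$$D_i\le\frac{q^{i-l+1}}{1-q}+\frac{R}{1-q^{\lceil\lambda\rceil}}\le3R=o(\lambda).$$
For these $i$ we therefore have $Y_i=(1+o(1))\lambda$ and $(1+Y_i/\lambda^2)^{-1}=q^{1-o(1)}$, uniformly. It follows that $\Pi_r\le\lambda^{-2+o(1)}$. Restarting (4) at the first such $i$, with the factor $q^{2-o(1)}$, gives the upper bound in (10). The lower bound follows directly from (4). $\square$

**Lemma 3.9.** *Let $B$ contain each sample independently with probability at least $p$, where $p\le1/2$ and $c=p\lambda\to\infty$. Then, uniformly over intervals $I$,*
$$\mathbb P\{X_m(B)<1\text{ for some }m\in I\}\le(|I|/\lambda+1)\,(1-p)^{(1/2-o(1))\lambda\log c}.$$

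*Proof.* We have $X_{m+1}\ge q^2X_m$. So the event forces $X_{m_0}<e^2$ at some point $m_0$ of the grid of spacing $\lceil\lambda\rceil$ that starts at the left end of $I$.

Let $\ell=\lfloor\frac\lambda2\log c\rfloor$. The first $\ell$ weights in $X_{m_0}$ are at least $1/c$, so fewer than $e^2c$ of the corresponding indicators equal one. By Markov's inequality, for any $\xi\in(0,1)$ this has probability at most
$$\xi^{-e^2c}(1-p+p\xi)^\ell\le(1-p)^\ell\,\xi^{-e^2c}e^{2p\xi\ell}.$$
With $\xi=1/\log c$, the last two factors are $e^{o(c\log c)}$. $\square$

**Theorem 3.10.** *Assume (H), fix $\varepsilon\in(0,1)$, and let*
$$p^*=\frac{2\log n}{\lambda\log\log n}.$$

*(i) If $p\le(1-\varepsilon)p^*$, then with high probability $\hat{\mathbf x}$ has the same sequence of $J+1$ levels as $\mathbf x^*$. Each jump is displaced by at most $Nn^{-\varepsilon^2/2}=o(N)$.*

*(ii) If $p\ge(1+\varepsilon)p^*$, then with high probability the algorithm ends with at most $(J+1)/2$ pieces. In particular, for $J\le2$ it never cuts an edge, and $\hat{\mathbf x}$ is constant.*

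*Proof.* By Lemma 3.7, we may start from the state in which exactly the spikes are deleted. By Lemma 3.4(a), no later cut separates two kept samples of the same plateau.

(i) Let $\ell=\lceil(1+\varepsilon)\frac\lambda2\log\log n\rceil$ and $W=Nn^{-\varepsilon^2/2}$. A block of $\ell$ samples is clean with probability $(1-p)^\ell\ge n^{-1+\varepsilon^2-o(1)}$. The first $W$ samples of a plateau contain $n^{1-\varepsilon^2/2-o(1)}$ disjoint blocks, and so do the last $W$. With high probability, each of these stretches contains a clean block.

In each plateau, let $[l,r]$ be the interval that begins and ends with these two clean blocks. Its length is at least $\beta N-2W\ge3\lambda\log\lambda$. By Lemma 3.8,
$$D_r\le\eta+2R\,q^{(2-\eta)\ell}\le\eta+(\log n)^{-\varepsilon+o(1)}\to0,$$
and $\lambda\Pi_r\to0$. By (5), condition (7) holds, and so does its mirror. Thus $[l,r]$ is protected.

So every plateau keeps some samples to the end, and these lie in a single piece. Every piece contains a kept sample. This proves (i).

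(ii) Here $c=p\lambda$ satisfies $\frac12c\log c\ge(1+\varepsilon-o(1))\log n$. By Lemma 3.9, with high probability $X_m(O)\ge1$ for all $m$, and the mirror statement also holds. All spikes are deleted, so the conclusion of Lemma 3.4(b) is impossible on either side of a cut. Hence both pieces created by a cut contain kept samples from at least two plateaus.

Label each piece by the set of plateaus that have a kept sample in it when it is created. The first label has $J+1$ elements. A cut replaces a label by two disjoint subsets of it, each with at least two elements. So at most $(J+1)/2$ pieces are present at the end. $\square$

The bound in (ii) holds at every iteration. For a single step, stopping early can therefore leave a ramp, but no edge will have been cut.

Paper [1] measures success by recovery in $s$ iterations, where $s$ is the sparsity of $\mathbf b-\mathbf{Ax}^*$. Here $s=J+|O|$. This stronger property is lost gradually, on the smaller scale $p\asymp1/\lambda$.

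**Theorem 3.11.** *Assume (H) and $p\lambda\to c\in(0,\infty)$. The probability that Algorithm 1 returns $\mathbf x^*$ after exactly $s$ selections tends to*
$$\left[\frac{(2e^\gamma)^{-c}}{\Gamma(1+c/2)^2}\right]^J.$$

*Proof.* The event occurs exactly when only spikes and jumps are selected. With high probability, Lemmas 3.7 and 3.8 apply and the end samples of all plateaus are clean. Consider the deficits of the plateaus at the $2J$ ends that face a jump.

If all of them are less than $1/2-\eta$, then by (5) every plateau is protected, and the event occurs. Conversely, suppose the event occurs, and let a plateau $[l,r]$ end at a jump. When edge $r$ is selected, Lemma 3.3 gives $\lambda h\le Y_rh+\Pi_r\lambda h$. By (5), $D_r\le1/2+o(1)$. The same holds at left ends.

The distances of the spikes from the $2J$ ends, divided by $\lambda$, converge to independent Poisson processes $(\tau_k)$ of rate $c$. The terms of (10) at distance more than $L\lambda$ have total mean $O(e^{-L})$. So the deficits converge jointly to independent copies of $\sum_ke^{-2\tau_k}$.

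This is the sum of the points of a Poisson process of intensity $\alpha\,dy/y$ on $(0,1)$, with $\alpha=c/2$. Its law is the generalized Dickman distribution. That law is continuous, with density $e^{-\gamma\alpha}y^{\alpha-1}/\Gamma(\alpha)$ on $(0,1]$; see [13]. Its mass on $(0,1/2)$ is $(2e^\gamma)^{-\alpha}/\Gamma(1+\alpha)$, and we raise this to the power $2J$. $\square$

For one jump and $c=1,2,4$, the limit is about $0.357$, $0.079$ and $0.0016$.

One may hope to avoid the failure by taking $\lambda$ small. The next result covers every $\lambda$, for black and white signals.

**Theorem 3.12.** *Let $\mathbf x^*\in\{0,1\}^N$, and flip each sample independently with a fixed probability $p\in(0,1/2)$. Put $a_0=\log\frac1{1-p}$, $a_1=\log\frac1p$ and $\nu=a_0/(2a_1)$.*

*(i) If $\lambda\log\lambda\ge(2+\varepsilon)a_0^{-1}\log N$ for a fixed $\varepsilon>0$, then $\hat{\mathbf x}$ is constant with high probability.*

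*(ii) Let $\mathbf x^*$ consist of $N/2$ zeros followed by $N/2$ ones, and break ties by the smallest row index. For every choice of $\lambda=\lambda(N)>0$, the expected number of wrong samples in $\hat{\mathbf x}$ is at least $N^{\nu-o(1)}$.*

*Proof.* Call $m$ an *anchor* if $X_m(\{i:d_i\ne v\})<1$ for $v=0$ or $v=1$. By Lemma 3.4(b), every cut needs an anchor. Lemma 3.9 applies to both sets and gives (i).

For (ii), Lemma 3.4(a) and the tie rule show that edge $j$ can be cut only if $j$ itself is an anchor. Let $w=\lfloor w(\lambda)\rfloor+1$. By Theorem 3.6(i), any $w$ consecutive flipped samples in the left half stay wrong. For bounded $\lambda$, this gives a number of expected errors of order $N$. Passing to subsequences, we may therefore assume $\lambda\to\infty$.

Fix a small $\varepsilon>0$, and put $t=\lambda\log\lambda$ and $W=\lfloor\min\{N/8,e^{(1/2-\varepsilon)a_0t}\}\rfloor$. By Lemma 3.9, any given $2W$ consecutive samples contain no anchor with probability $1-o(1)$.

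If $t\ge a_1^{-1}\log N$, apply this to the $2W$ samples around the jump. The output is constant on them, which gives $W\ge N^{(1-2\varepsilon)\nu-o(1)}$ errors.

If $t<a_1^{-1}\log N$, let $F_r$, for $W<r\le N/2-w$, be the event that $[r,r+w-1]$ is flipped and $[r-W,r-1]$ contains no anchor. The two conditions depend on different samples, so $\mathbb P(F_r)\ge p^w/2$. On $F_r$, the output is wrong throughout $[r-W,r]$.

On $F_r$ the sample $r+w-1$ is an anchor, because $q^{2w}<1-q^2$. So each sample lies in at most $w$ of the intervals $[r-W,r]$ for which $F_r$ occurs. Since $w=(1+o(1))t$, the expected number of errors is at least
$$\frac{Np^wW}{8w}=N^{1-o(1)}e^{-(a_1-(1/2-\varepsilon)a_0)t}\ge N^{(1-2\varepsilon)\nu-o(1)}.$$
Letting $\varepsilon\to0$ completes the proof. $\square$

## 4. Comparison with other methods

In this section the spike values are arbitrary. We say that an interval $I$ is *$(p,\delta)$-clean with value $v$* if
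$$\sharp\{i\in I':d_i\ne v\}\le p|I'|+\delta\lambda\quad\text{for every interval }I'\subseteq I.$$
Suppose the spikes are placed independently with density at most $p'<p$. By Hoeffding's inequality, all plateaus are $(p,\delta)$-clean with probability at least $1-N^2e^{-8(p-p')\delta\lambda}$.

### 4.1. The TV-L₁ model

The following statement is a standard level set argument in the spirit of [2, 3]. We include it only for comparison.

**Proposition 4.1.** *Let $p<1/2$, and let $I$ be $(p,1/2)$-clean with value $v$. Every minimizer of (1) equals $v$ on $I$, except within $3\lambda/(1-2p)$ of its ends.*

*Proof.* Let $I'$ be a maximal subinterval of $I$ on which $x_i>v$, and lower $\mathbf x$ on $I'$ by a small $\tau$. The data term changes by at most $\tau(\lambda-(1-2p)|I'|)$. The penalty changes by $-2\lambda\tau$ if $I'$ contains no end of $I$, and by at most $2\lambda\tau$ otherwise. So $I'$ contains an end of $I$, and $|I'|\le3\lambda/(1-2p)$. The case $x_i<v$ is symmetric. $\square$

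Under (H), TV-L₁ therefore makes $o(N)$ errors with high probability. In the setting of Theorem 3.12(ii), it makes $O(\log N)$ expected errors when $\lambda$ is a large multiple of $\log N$.

### 4.2. The weighted greedy method

The weight $\kappa$ changes only the selection step, so it adds nothing to the cost of an iteration.

**Theorem 4.2.** *Let $0\le p<1/2$ and*
$$\kappa(1-2p)>\sqrt{1-p}.\tag{11}$$
*There is $C=C(p,\kappa)$ with the following property. If $\lambda\ge C$ and $I$ is $(p,1/C)$-clean with value $v$, then Algorithm 1 returns $v$ at every sample of $I$ whose distance from both ends is at least $C\lambda$.*

*Proof.* Call a piece *central* if it contains such a sample. For a central piece $P$, put $Q=P\cap I$. By Lemma 2.1, either $|Q|\ge C\lambda$, or $Q=P$ and $|Q|\ge\lambda/\kappa$. For large $C$, the interval $Q$ thus contains a sample of value $v$. Pieces only split, so it suffices to show that no sample of $I$ with value $v$ is selected while its piece is central.

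Suppose this fails for a sequence of instances with $C\to\infty$. In each instance take the first violation, at a sample $i\in Q$. All samples of value $v$ in $Q$ are then kept, and we may assume $x_i-v=h$. For $j\in Q$ put
$$U\Big(\frac{j-i}\lambda\Big)=\frac{x_j-v}h,\qquad V\Big(\frac{j-i}\lambda\Big)=\frac{g_j}h,$$
and interpolate linearly. Then $U(0)=1$ and $|V|\le1/\kappa$. By (3), both functions are $1$-Lipschitz.

Along a subsequence, the rescaled intervals converge to a closed interval $Q_\infty\ni0$. Also $U$ and $V$ converge locally uniformly to limits with $U'=V$, and the rescaled indicator of $\{d_j\ne v\}$ converges weak-* to a function $\rho$ with $0\le\rho\le p$. The kept samples of value $v$ become dense, so $|U|\le1$ in the limit.

We have $f_j=x_j-v$ when $d_j=v$, and $f_j\ge-h$ otherwise. Passing to the limit in (3) gives, almost everywhere,
$$U''\ge U-\rho(U+1)\ge(1-p)U-p.$$
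Put $\mu=\sqrt{1-p}$ and $Z=U-p/(1-p)$. Then $Z''\ge\mu^2Z$, and $Z$ attains its maximum $(1-2p)/\mu^2>0$ at $0$.

If $Q_\infty$ is bounded, then eventually $Q=P$. So $Q_\infty$ has length at least $1/\kappa$, and $Z'$ vanishes at its ends. Hence $Z'(0)=0$, whether or not $0$ is an end. Since $Z''>0$ near $0$, this contradicts maximality.

If $Q_\infty$ is unbounded, we may assume that it contains $[0,\infty)$. The bounded function $H=Z'+\mu Z$ satisfies $H'\ge\mu H$. By (11), $H(0)\ge(1-2p)/\mu-1/\kappa>0$. So $H$ grows exponentially, which is again a contradiction. $\square$

Condition (11) admits some $p>0$ exactly when $\kappa>1$. For example, $\kappa=2$ admits $p=0.28$, and every $p<1/2$ is admitted for large $\kappa$. No method can reach $p=1/2$, because alternating data are then clean with two different values. By Theorem 3.10, the statement is false for $\kappa=1$ and every $p>0$. The rule of [1] therefore lies exactly on the boundary of the weights that work.

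## 5. Conclusion

In this paper, we analyzed the greedy method of [1] on the one-dimensional TV matrix. For long plateaus, large random spikes and $\log N\ll\lambda\ll N/\log N$, it keeps the jumps only up to a vanishing noise density, which we determined with its constant. A fixed weight in the selection rule restores a positive density, which can be arbitrarily close to $1/2$.

The sharp threshold is not proved for spikes smaller than twice the largest jump. We also do not know whether the exponent $\nu$ in Theorem 3.12 is attained. The proofs use the order of the samples on a line, and the case of images remains open.
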